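# The shortest restart period of the inverse Column-Updating method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes and Martínez proved that the inverse Column-Updating method (ICUM), and a class of rank-one secant methods containing it, remain R-superlinearly convergent under inexact restarts if the restart period $m$ is at least $2n$. We determine how far this bound can be lowered. Suppose that the restart matrices tend to $C_*$, and let $d$ count the nonzero roots, with multiplicity, of the minimal polynomial of $I-J(x_*)C_*$. Under their convergence hypotheses, $m\ge 2d$ suffices. This number is optimal for every pair $(J(x_*),C_*)$: if $m<2d$, then on the corresponding linear system randomly chosen update vectors almost surely give at best linear convergence, from almost every starting point. For every system with a regular solution, we also construct an open set of restart matrices for which all methods of the class, ICUM included, converge only linearly from an open set of starting points whenever $m<2n$. Finally, let $n\geq 2$ be a power of two and $m=2n-1$. For suitable restart matrices with small relative error $\delta$ in the maximum norm, and an open set of starting points, ICUM has R-factor at least $(1-O(\log n/n))\delta$ and is slower than the method that never updates.

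**Key words.** Nonlinear systems, secant methods, inverse Column-Updating method, restarts, lower bounds.

## 1 Introduction

This paper concerns secant methods for the system

$$F(x)=0, \tag{1.1}$$

where $F$ is continuously differentiable on an open convex subset of $\mathbb R^n$, with Jacobian $J(x)$. We fix a solution $x_*$ and suppose that $A=J(x_*)$ is nonsingular and that $\|J(x)-A\|=O(\|x-x_*\|)$. Norms are Euclidean unless otherwise indicated.

A rank-one secant method generates

$$x_{k+1}=x_k-H_kF(x_k), \tag{1.2}$$

$$H_{k+1}=H_k+\frac{(s_k-H_ky_k)u_k^T}{u_k^Ty_k}, \tag{1.3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. The two methods of Broyden [1965] and the Column-Updating method of Martínez [1984] have this form. ICUM (Martínez and Zambaldi [1992]) takes for $u_k$ a canonical basis vector with $|u_k^Ty_k|=\|y_k\|_\infty$.

To limit storage, one replaces $H_k$ every $m$ iterations by a cheap approximation $C(x_k)$ of the inverse Jacobian. For $m=1$ nothing is updated, and we speak of the *chord method*. We measure speed by the R-factor

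$$R=\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}.$$

Convergence is R-superlinear when $R=0$. See Ortega and Rheinboldt [1970].

Lopes and Martínez [1995, Theorems 3.1 and 3.2] studied restarts for all choices of $u_k$ that stay uniformly away from orthogonality to $y_k$. They showed that convergence is local and linear if $C$ is close enough to $A^{-1}$. They also showed that then $R=0$ for $m\ge2n$, even if $C(x_k)$ does not tend to $A^{-1}$. See Martínez [1993] for related results on the Column-Updating method. The number $2n$ comes from the termination theorem of Gay [1979] for linear systems. In their Section 5, Lopes and Martínez conjecture that the eigenvalue structure can reduce this number.

For one uninterrupted run on a linear system, Gerber and Luk [1981] refined Gay's count, and O'Leary [1995] explained it by means of nested subspaces. Such results do not decide what happens with shorter periods, because a cycle that misses the solution may leave an easier residual to the next one. For instance, if $AC$ is diagonal, ICUM with $m=2$ solves a linear system in finitely many steps (Section 5). An analogous question has been studied for cyclic steepest descent by Gu [2026] and by Li and Wang [2026]. We know of no earlier lower bound on the restart period needed for superlinear convergence of these secant methods.

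The plan of the paper is the following. In Section 2 we replace $2n$ by the number $2d$ described in the abstract, assuming that $C$ is continuous at $x_*$. In Section 3 we prove that $2d$ is optimal for every pair $(A,C(x_*))$, using linear systems and random vectors $u_k$. Section 4 treats arbitrary nonlinear systems with specially constructed restart matrices. It gives a lower bound valid for all choices of $u_k$ at once, and a stronger one for ICUM when $n$ is a power of two and $m=2n-1$. Section 5 contains examples and Section 6 some remarks.

## 2 The restarted algorithm with long cycles

We use the restarted algorithm of Lopes and Martínez.

**Algorithm 2.1.** Let $x_0$, $m\ge1$ and $\alpha\in(0,1)$ be given. For $k=0,1,2,\ldots$, as long as $F(x_k)\ne0$:

*Step 1.* If $m$ divides $k$, set $H_k=C(x_k)$. Compute $x_{k+1}$ by (1.2).

*Step 2.* If $m$ does not divide $k+1$, choose a unit vector $u_k$ with

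$$|u_k^Ty_k|\ge\alpha\|y_k\|>0, \tag{2.1}$$

$$u_k^TF(x_k)\ne0, \tag{2.2}$$

and compute $H_{k+1}$ by (1.3).

Condition (2.2) keeps $H_{k+1}$ nonsingular, since

$$\det H_{k+1}=\theta_k\det H_k,\qquad \theta_k=-\frac{u_k^TF(x_k)}{u_k^Ty_k}.$$

The $m$ iterations between two restarts form a *cycle*. Throughout the paper $j=\lfloor m/2\rfloor$. By linear convergence we mean that, for some norm and some $\rho<1$,

$$\|x_{k+1}-x_*\|\le\rho\|x_k-x_*\|\quad\text{for all }k. \tag{2.3}$$

**Assumption A1.** The function $C$ is continuous at $x_*$, and $C_*=C(x_*)$ is nonsingular.

We keep this assumption from now on, and write $E=I-AC_*$. Let the minimal polynomial of $E$ be $t^\nu q(t)$ with $q(0)\ne0$. Define

$$d=\deg q,\qquad X=\operatorname{range}E^\nu .$$

Then $E$ is invertible on $X$, with minimal polynomial $q$ there. If $AC_*$ is diagonalizable, $d$ is the number of its distinct eigenvalues different from $1$. For almost every $C_*$ we have $d=n$.

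Suppose for the moment that $F$ is affine and $C$ is constant. With $r_k=F(x_k)$ and $E_k=I-AH_k$, a cycle reads

$$E_0=E,\quad r_{k+1}=E_kr_k,\quad y_k=r_{k+1}-r_k,\quad E_{k+1}=E_kP_k,\quad P_k=I-\frac{y_ku_k^T}{u_k^Ty_k}. \tag{2.4}$$

Here $P_k$ is the projector onto $u_k^\perp$ along $y_k$, and updates are made for $k\le m-2$. The next lemma is Gay's theorem in a form that follows O'Leary [1995].

**Lemma 2.1.** *Consider (2.4) with nonzero denominators. Let $G_0$ be an $E$-invariant subspace containing $r_0$, and let $G_{i+1}=E_{2i}(G_i\cap u_{2i}^\perp)$ for $i<j$. Then the subspaces $G_i$ are nested and $\dim G_i\le\dim G_0-i$. Moreover, $r_{2i}\in G_i$, and $G_i$ is invariant under $E_{2i}$ if $2i<m$. Finally, $r_m\in G_j\cap EG_0$. In particular, $r_m\neq0$ implies $m<2\dim G_0$.*

**Proof.** Suppose that $i<j$ and that $G_i$ contains $r_{2i}$ and is invariant under $E_{2i}$. Then $r_{2i+1}$ and $y_{2i}$ belong to $G_i$, so $P_{2i}$ maps $G_i$ onto the proper subspace $G_i\cap u_{2i}^\perp$. Hence $G_{i+1}=E_{2i+1}G_i$ is a proper subspace of $G_i$ that contains $r_{2i+2}$. If $2i+2<m$, then $P_{2i+1}G_i\subset G_i$ because $y_{2i+1}\in G_i$. Thus $E_{2i+2}G_i\subset G_{i+1}$, which completes the induction.

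It follows that $r_m\in G_j$. Also, $G_j\subset EG_0$ if $m\ge2$, and $r_m=Er_0$ if $m=1$. QED.

**Theorem 2.1.** *Let $m\ge2d$. Suppose that Algorithm 2.1 generates an infinite sequence that satisfies (2.3), with $\|H_k\|$ bounded. Then*

$$\lim_{i\to\infty}\frac{\|x_{(i+\nu+1)m}-x_*\|}{\|x_{im}-x_*\|}=0, \tag{2.5}$$

*and the convergence is R-superlinear.*

**Proof.** As Lopes and Martínez do, we compare with a linear system. Put $\varepsilon_k=\|x_k-x_*\|$ in the norm of (2.3). Suppose that the quotient in (2.5) is bounded away from zero for infinitely many $i$. For these $i$ and for $im\le k\le(i+\nu+1)m$, the numbers $\varepsilon_k$, $\|F(x_k)\|$, $\|s_k\|$ and $\|y_k\|$ are all comparable to $\varepsilon_{im}$, by (2.3).

Pass to a subsequence along which $F(x_{im+l})/\varepsilon_{im}$, $H_{im+l}$ and the vectors $u_{im+l}$ converge for each $l\le(\nu+1)m$. Since $y_k-As_k=o(\varepsilon_k)$, the limits form $\nu+1$ consecutive cycles (2.4). Their residuals are nonzero, and by (2.1) so are their denominators.

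By Lemma 2.1, a cycle that starts in the range of $E^l$ ends in the range of $E^{l+1}$. So the last cycle starts in $X$. Its initial residual generates an invariant subspace of dimension at most $d$, and Lemma 2.1 gives $m<2d$, a contradiction. This proves (2.5). Since $\varepsilon_k$ decreases, $R=0$. QED.

## 3 The general algorithm with short cycles

We now show that no pair $(A,C_*)$ admits a smaller bound than $2d$.

**Assumption A2.** The vectors $u_k$ are random. Conditionally on the past, each has a density with respect to the uniform distribution on the unit sphere, and these densities have a common bound.

One example is the uniform distribution on the set defined by (2.1). Another is obtained by adding uniform noise from a fixed, arbitrarily small ball to the vector chosen by ICUM, and normalizing. The next theorem does not use the angle bound in (2.1).

**Theorem 3.1.** *Let $F$ be affine, $C\equiv C_*$ and $m<2d$, and suppose that Assumption A2 holds. Then, for almost every $x_0$, with probability one the sequence is well defined and infinite, and $R>0$.*

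The point of the proof is that a cycle can be short of information only if it starts away from the invariant subspaces of dimension at most $j$, and that each cycle pushes the residual away from all of them.

Fix a subspace $G\subset X$, generated under $E$ by one vector, with $\dim G>j$. Such a subspace exists because $j<d$. Its invariant subspaces correspond to the divisors of a polynomial, so they are finite in number. Let $\mathcal V$ be the set of those of dimension at most $j$, and let $B$ be their union. Define

$$\sigma_l(M,z)=\min\{\|p(M)z\|:\ p\text{ monic of degree }l\},\qquad \sigma(z)=\sigma_j(E,z).$$

For $z\in G$, we have $\sigma(z)=0$ exactly when $z\in B$.

Let $0<\gamma\le1/2$. We call $u$ *$\gamma$-transversal* to a subspace $W$ if $W=\{0\}$ or $|u^Tw|\ge\gamma$ for some unit vector $w\in W$. A cycle (2.4), with $G_0=G$, is *$\gamma$-regular* if each $u_k$ is $\gamma$-transversal to the following subspaces:

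(i) the spans of $y_k$ and of $r_k$;

(ii) the span of $y_{k-1}$, if $k$ is odd;

(iii) $\{w\in G_i: E_{2i}w\in V\}$ for each $V\in\mathcal V$, if $k=2i$.

All these subspaces are known before $u_k$ is chosen.

**Lemma 3.1.** *There is a number $N\geq1$, depending only on $E$, $G$ and $m$, such that every $\gamma$-regular cycle with $r_0\in G\setminus B$ is well defined and satisfies*

$$\sigma(r_m)\ge\gamma^N\sigma(r_0). \tag{3.1}$$

**Proof.** Write $a\lesssim b$ when $a\le\gamma^{-N}b$ for some $N$ of this kind. Since $\gamma\le 1/2$, this notation absorbs constants.

By (i), $H_k$ stays nonsingular, so $r_k\neq0$ implies $y_k\ne0$. Again by (i),

$$\|E_k\|\lesssim1,\qquad \|r_{k+1}\|+\|y_k\|\lesssim\|r_k\|,\qquad 1\lesssim|\theta_k|.$$

We prove the following statements by induction on $i\le j$:

(a) $\|z\|\lesssim\|E_{2i}z\|$ for $z\in G_i$, provided that $2i<m$;

(b) $\sigma(r_0)\lesssim\sigma_{j-i}(E_{2i},r_{2i})$, where the right-hand side is $\|r_{2j}\|$ for $i=j$;

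(c) for $V\in\mathcal V$, $\dim(V\cap G_i)\le\max\{\dim V-i,0\}$, and $\operatorname{dist}(z,V\cap G_i)\lesssim\operatorname{dist}(z,V)$ for $z\in G_i$.

They hold for $i=0$. Assume them for some $i<j$. By (a) and (b), $r_{2i}$ and $r_{2i+1}$ are nonzero, so the cycle continues. Shift indices so that $E_{2i},r_{2i},u_{2i},G_i$ become $E_0,r_0,u_0,G_0$. By (a), the functional $g(z)=u_0^T(E_0|_{G_0})^{-1}z$ satisfies $|g(z)|\lesssim\|z\|$ on $G_0$. Its kernel is $G_1$, and

$$g(y_1)=g(r_2)-g(r_1)=-u_0^Tr_0. \tag{3.2}$$

To prove (a), let $z\in G_1$, and write $w=P_1z=z-ay_1$ and $v=P_0w=w-by_0$. Since $u_1^Tw=0$, condition (ii) gives $\|by_0\|\le\|v\|/\gamma$. So $\|w\|\lesssim\|v\|$. Since $g(z)=0$, (3.2) gives $g(w)=a\,u_0^Tr_0$. By (i), $\|ay_1\|\lesssim|a|\,\|r_0\|\lesssim\|w\|$. Therefore

$$\|z\|\lesssim\|v\|\lesssim\|E_0v\|=\|E_2z\|.$$

To prove (b), observe that $P_kr_{k+1}=\theta_kr_{k+1}+(1-\theta_k)r_k$. Observe also that $P_0P_1$ changes a vector by a combination of $y_0$ and $y_1$, which are polynomials in $E_0$ of degree at most two applied to $r_0$. It follows by induction on $l$ that

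$$E_2^lr_2=E_0\,\pi_l(E_0)r_0,$$

where $\pi_l$ has degree $l+1$. Its leading coefficient is $\theta_0$ for $l=0$ and $\theta_0\theta_1$ for $l\ge1$. As $E_0$ is bounded below on $G_0$, we get $\sigma_{l+1}(E_0,r_0)\lesssim\sigma_l(E_2,r_2)$. We use this with $l=j-i-1$. If $2i+2=m$, then $l=0$ and $u_1$ is not needed.

To prove (c), we may suppose that $V\cap G_0\ne\{0\}$. By (iii) there is $v\in V\cap G_0$ with $\|v\|\lesssim1$ and $|g(v)|\ge\gamma$. So $V\cap G_1$ has smaller dimension than $V\cap G_0$. Given $z\in G_1$, let $z'$ be the nearest point of $V\cap G_0$. The vector $z'-v\,g(z')/g(v)$ lies in $V\cap G_1$. Its distance to $z$ is $\lesssim\|z-z'\|$, because $g(z')=g(z'-z)$. The induction is complete.

Return to the original indices and take $i=j$. By (b), and by (a) if $m$ is odd, $\sigma(r_0)\lesssim\|r_m\|$. By (c), $V\cap G_j=\{0\}$ for every $V\in\mathcal V$. Since $r_m\in G_j$,

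$$\|r_m\|\lesssim\operatorname{dist}(r_m,B). \tag{3.3}$$

Let $\Delta(z)$ be the Gram determinant of $z,Ez,\ldots,E^jz$. On $G$, this polynomial vanishes exactly on $B$. It equals $\sigma(z)^2$ times the Gram determinant of the first $j$ vectors, so $\Delta(z)\le c\,\sigma(z)^2$ on the unit sphere.

We use Łojasiewicz's inequality (Bochnak, Coste and Roy [1998, Corollary 2.6.7]): if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^{N'}\le c'|f_1|$ for some $N'$ and $c'$. Take $f_1=\Delta$ and $f_2=\operatorname{dist}(\cdot,B)$ on the unit sphere of $G$. By (3.3) and homogeneity, $\|r_m\|\lesssim\sigma(r_m)$. This proves (3.1). QED.

**Proof of Theorem 3.1.** Suppose first that $r_0\in G\setminus B$. Under Assumption A2, $u_k$ fails to be $\gamma$-transversal to a given subspace with conditional probability $O(\gamma)$. So each cycle fails to be $\gamma$-regular with conditional probability at most $c_1\gamma$. By Lemma 3.1, almost surely every cycle is well defined and ends in $G\setminus B$.

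By (3.1), the variable $Y_i=(\sigma(r_{im})/\sigma(r_{(i+1)m}))^{1/(2N)}$ exceeds a level $y\ge\sqrt2$ with conditional probability at most $c_1/y^2$. So its conditional expectation is at most a constant $c_2$, and $Y_0\cdots Y_{i-1}$ has expectation at most $c_2^i$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sigma(r_{im})\ge(2c_2)^{-2Ni}\sigma(r_0)\quad\text{for all large }i.$$

Since $\sigma(z)\le\|E^j\|\,\|z\|$, we obtain $R>0$.

Now let $r_0\in\mathbb R^n$. The numbers $u_k^Ty_k$ and $u_k^Tr_k$ of the first $\nu$ cycles, and $\Delta(r_{\nu m})$, are rational functions of $r_0$ and the $u_k$, homogeneous in each $u_k$. We have just seen that they are all defined and nonzero at some point. Hence this holds almost everywhere. The joint law of the $u_k$ is absolutely continuous, so it holds with probability one for almost every $r_0$.

In that event $r_{\nu m}\in X$ by Lemma 2.1, and $r_{\nu m}$ generates a subspace of dimension greater than $j$. Take this subspace as $G$ and apply the first part to the remaining cycles. QED.

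**Corollary 3.1.** *Let $F$ be affine, $C\equiv C_*$ and $\|E\|<\alpha^{m-1}$. Then all sequences generated by Algorithm 2.1 terminate or converge linearly. All the infinite ones converge R-superlinearly if and only if $m\ge2d$.*

**Proof.** By (2.1), $\|P_k\|\le1/\alpha$. So $\|E_k\|\le\alpha^{1-m}\|E\|<1$. Hence $\|H_k\|$ is bounded and (2.3) holds in the norm $\|A\cdot\|$. Apply Theorem 2.1, and Theorem 3.1 with $u_k$ uniform on the set defined by (2.1). QED.

## 4 The inverse Column-Updating method with short cycles

Theorem 3.1 leaves open whether a good deterministic rule, such as that of ICUM, could always manage with a shorter period. We show that none can. In this section $F$ is any function satisfying the hypotheses of Section 1.

We say that a method is *slow with bound $R_0>0$* if there is an open set of starting points, with $x_*$ in its closure, from which every run has the following properties: it is well defined and infinite, it satisfies (2.3), $\|H_k\|$ and $\|H_k^{-1}\|$ are bounded, and $R\ge R_0$.

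The examples are built from the following recurrence, for a matrix $K$ and a vector $u$:

$$z_1=Kz_0,\qquad z_{k+1}=K\Big(z_k-\frac{u^Tz_k}{u^Tz_{k-1}}z_{k-1}\Big),\quad 1\le k<m. \tag{4.1}$$

It is a limiting form of the original IDR iteration of Wesseling and Sonneveld [1980]. Put $\Psi(z_0)=z_m/u^Tz_m$ on the hyperplane $u^Tz_0=1$. A point $z^*$ of this hyperplane is *attracting, with multiplier $\mu$*, if:

- the sequence $z_k^*$ that it generates satisfies $u^Tz_k^*\neq0$ for all $k\le m$;
- $z_m^*=\mu z^*$;
- the derivative of $\Psi$ at $z^*$ has spectral radius less than one.

**Lemma 4.1.** *Let $z^*$ be attracting with multiplier $\mu$. Let $\epsilon\in(0,|\mu|)$ be so small that $u^Tw\ne0$ on the set $W=\bigcup_{k\le m}\{w:\|w-z_k^*\|\le\epsilon\}$. Then there is $\omega>0$ with the following property.*

*Let $S$ be nonsingular. Suppose that, whenever $y_k$ is a nonzero multiple of a vector of $SW$, the method chooses $u_k$ so that a multiple of $S^Tu_k$ lies within $\omega$ of $u$. Then, for every sufficiently small $\tau>0$, the matrix $A^{-1}(I-\tau SKS^{-1})$ has a neighborhood $\mathcal U$ such that the method is slow with bound $\tau(|\mu|-\epsilon)^{1/m}$ whenever $C_*\in\mathcal U$.*

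**Proof.** Number the iterations of a cycle from $0$. For a scalar $\beta\ne0$, define $z_k$, $K_k$ and $f_k$ by

$$F(x_k)=\beta\tau^kSz_k,\qquad I-AH_k=\tau SK_kS^{-1},\qquad y_k-As_k=\beta\tau^{k+1}Sf_k .$$

Let $v_k$ be any nonzero multiple of $S^Tu_k$. Then $y_k=-\beta\tau^kSw_k$, where $w_k=z_k-\tau z_{k+1}$, and (1.2)–(1.3) become

$$z_{k+1}=K_kz_k+f_k,\qquad K_{k+1}=K_k-\frac{(K_kw_k+f_k)v_k^T}{v_k^Tw_k}. \tag{4.2}$$

These equations do not involve $S$. For $K_0=K$, $\tau=0$, $f_k=0$ and $v_k=u$ they reduce to (4.1), because a product of projectors onto $u^\perp$ equals its rightmost factor.

In a suitable norm, $\Psi$ is a contraction near $z^*$. So it maps every small closed ball $\mathcal D$ of the hyperplane, centered at $z^*$, into the interior of $\mathcal D$. By uniform continuity, we can fix $\mathcal D$ and $\omega$ so that the following holds. If $z_0\in\mathcal D$ and

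$$\|K_0-K\|,\ \tau,\ \|f_k\|,\ \|v_k-u\|\ \le\ \omega, \tag{4.3}$$

then (4.2) is well defined, the $K_k$ are uniformly bounded, $z_k,w_k\in W$, $v_k^Tz_k\ne0$, and

$$z_m/u^Tz_m\in\mathcal D,\qquad |u^Tz_m-\mu|\le\epsilon. \tag{4.4}$$

The same bounds hold for an initial segment of a cycle, since we can complete its data by $f_k=0$ and $v_k=u$.

Now fix $S$ and a small $\tau\le\omega$. Let $\mathcal U$ consist of the matrices $C_*$ with $\|\tau^{-1}S^{-1}(I-AC_*)S-K\|<\omega/2$. Start near $x_*$ with $F(x_0)=\beta Sz_0$, where $z_0\in\mathcal D$ and $0<|\beta|<\beta_0$. By the inverse function theorem, these starting points contain an open set with $x_*$ in its closure.

We verify (4.3) one iteration at a time. The bound on $K_0$ holds for small $\beta_0$, by Assumption A1. If (4.3) holds before iteration $k$, then $x_k-x_*$ and $s_k$ are $O(|\beta|)$. So $y_k-As_k=o(|\beta|)$ uniformly, and $\|f_k\|\le\omega$ for small $\beta_0$. Then $w_k\in W$, and the hypothesis on $u_k$ supplies $v_k$. Condition (2.2) holds because $v_k^Tz_k\neq0$.

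It follows that $H_k=A^{-1}+O(\tau)$ and $\|F(x_{k+1})\|=O(\tau)\|F(x_k)\|$, with constants independent of $\tau$. For small $\tau$, this gives (2.3) and the bounds on $H_k$ and $H_k^{-1}$. By (4.4), the next cycle starts in the same way, with $\beta$ replaced by $\beta\tau^mu^Tz_m$. Thus $R\ge\tau(|\mu|-\epsilon)^{1/m}$. QED.

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $1\le d\le n$ and $\lambda_1>\cdots>\lambda_d>0$. There is a matrix $M$, similar to $\operatorname{diag}(\lambda_1,\ldots,\lambda_d,0,\ldots,0)$, with the following property. For every sufficiently small $\tau>0$, the matrix $A^{-1}(I-\tau M)$ has a neighborhood $\mathcal U$ such that, if $C_*\in\mathcal U$ and $m<2d$, Algorithm 2.1 is slow with bound*

$$\tau\lambda_{\lfloor m/2\rfloor+1}/2 .$$

*This holds for all choices of $u_k$ that satisfy (2.1), with a common set of starting points, and in particular for ICUM.*

**Proof.** Fix $m<2d$. Let $K=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, where $\lambda_i=0$ for $i>d$, and let $u=(1,\ldots,1)^T$. Define $z^*$ by

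$$e_i^Tz^*=\lambda_i^{\,j}\prod_{l\le j+1,\ l\ne i}(\lambda_i-\lambda_l)^{-1}\quad(i\le j+1),\qquad e_i^Tz^*=0\quad(i>j+1).$$

The sum $\sum_{i\le j+1}\lambda_i^l\,e_i^Tz^*$ is the divided difference of $t^{j+l}$ at $\lambda_1,\ldots,\lambda_{j+1}$. It vanishes for $-j\le l\le-1$. For $l\ge0$ it equals the complete symmetric polynomial $h_l(\lambda_1,\ldots,\lambda_{j+1})$. In particular, $u^Tz^*=1$. We show that $z^*$ is attracting.

For any $z_0$, as long as (4.1) is defined, $z_k=p_k(K)z_0$, where $p_0=1$, $p_1=t$ and $p_{k+1}=t(p_k-c_kp_{k-1})$ with $c_k=u^Tz_k/u^Tz_{k-1}$. By induction, $p_k=t^{\lceil k/2\rceil}\phi_k$ with $\phi_k$ monic of degree $\lfloor k/2\rfloor$, and

$$u^T(t^{-l}p_k)(K)z_0=0,\qquad 1\le l\le\lfloor k/2\rfloor. \tag{4.5}$$

Indeed, (4.5) for $p_{k+1}$ is the definition of $c_k$ when $l=1$. For larger $l$ it follows from (4.5) for $p_k$ and $p_{k-1}$.

Suppose that $z_0=z^*$ and that $u^Tz_k=0$ for some $k=2a+b\le m$, with $b\in\{0,1\}$. Then (4.5) also holds for $l=0$. So the coefficient vector of $\phi_k$ is in the kernel of $(h_{b+l+l'})_{l,l'=0}^a$. By the Jacobi–Trudi identity, the determinant of this matrix is, up to sign, the Schur polynomial of the partition with $a+1$ parts equal to $a+b$. That polynomial is a nonempty sum of monomials when there are at least $a+1$ variables. See Macdonald [1995, I.3 and I.5]. We have $j+1\ge a+1$ positive variables, a contradiction. Hence $u^Tz_k^*\ne0$ for $k\le m$.

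If $z_0$ is near $z^*$ and is supported on the first $j+1$ coordinates, then $z_m$ has the same support property. By (4.5), $z_m$ satisfies $j$ independent equations of Vandermonde type, which $z^*$ also satisfies. So $\Psi(z_0)=z^*$ for these $z_0$, and $z_m^*=\mu z^*$ with $\mu\neq0$.

For $z_0=z^*$, it follows that $p_m(\lambda_i)=\mu$ for $i\le j+1$. In other words, $\phi_m=\mu L$, where $L$ is the polynomial of degree $j$ that interpolates $t^{j-m}$ at $\lambda_1,\ldots,\lambda_{j+1}$. Compare leading coefficients and use the mean value theorem for divided differences. For some $\xi\in[\lambda_{j+1},\lambda_1]$,

$$|\mu|=\xi^m\Big/\binom{m-1}{j}>(\lambda_{j+1}/2)^m. \tag{4.6}$$

For $i>j+1$ we have $e_i^T\Psi(z_0)=p_m(\lambda_i)\,e_i^Tz_0/u^Tz_m$. So the derivative of $\Psi$ at $z^*$ is block triangular, and its nonzero eigenvalues are among the numbers $\lambda_i^{m-j}L(\lambda_i)$, $j+1<i\le d$. The derivatives of $t^{j-m}$ alternate in sign. Hence, at a point $0<\lambda<\lambda_{j+1}$, all terms of Newton's interpolation formula are positive, including the remainder. This gives $0<L(\lambda)<\lambda^{j-m}$, so $z^*$ is attracting.

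Choose $\epsilon$ as in Lemma 4.1, with $|\mu|-\epsilon\ge(\lambda_{j+1}/2)^m$, and take the corresponding $\omega$. Let $S_1$ be nonsingular with first row $u^T$, and put $S=\operatorname{diag}(1,\eta,\ldots,\eta)S_1$. For $w\in W$,

$$Sw=(u^Tw)e_1+O(\eta),$$

and $|u^Tw|$ is bounded away from zero. Suppose that $y_k$ is a nonzero multiple of $Sw$ and that $\eta$ is small. Then (2.1) forces $|e_1^Tu_k|\ge\alpha/2$, and consequently

$$S^Tu_k/e_1^Tu_k=u+O(\eta/\alpha).$$

ICUM chooses $u_k=e_1$, which satisfies (2.1). So Lemma 4.1 applies for small $\eta$, with $M=SKS^{-1}$. There are finitely many values of $m$, so $\eta$, $\tau$ and $\mathcal U$ can be chosen to serve them all. QED.

Taking $d=n$ shows that the condition $m\ge2n$ of Lopes and Martínez cannot be weakened for any method of their class. Clustering of the eigenvalues does not help. With $C_*=A^{-1}(I-\tau M)$, the chord method has $R\le\tau\lambda_1$. So, if the $\lambda_i$ are nearly equal, updating with any period below $2n$ improves this factor by at most about two.

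For ICUM the gain can disappear altogether. The construction uses polynomials whose nonzero coefficients form a Sierpinski triangle. Up to normalization and ordering, they are those of Chandler-Wilde, Chonchaiya and Lindner [2011, Proposition 2.1], who introduced them to study a random Jacobi operator. We include a proof of the properties that we need.

**Lemma 4.2.** *Let $n$ be a power of two. There are polynomials $Q_0,\ldots,Q_{2n-1}$ of degree less than $n$, with constant term $1$ and all coefficients in $\{-1,0,1\}$, and signs $a_k=\pm1$, such that $Q_0=Q_{2n-2}=Q_{2n-1}=1$ and*

$$Q_k-Q_{k-1}=a_k\,t\,Q_{k+1},\qquad1\le k\le2n-2. \tag{4.7}$$

**Proof.** For $n=1$ take $Q_0=Q_1=1$. Given the data for $n$, define $b_1=1$, $b_{2k}=-b_{2k-1}$ and $b_{2k+1}=-a_kb_{2k-1}$. Put

$$\tilde Q_{2k}(t)=Q_k(t^2)\quad(0\le k\le2n-1),$$

$$\tilde Q_{2k+1}=\tilde Q_{2k}+b_{2k+1}t\,\tilde Q_{2k+2}\quad(0\le k\le2n-2),\qquad \tilde Q_{4n-1}=1.$$

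The two summands of $\tilde Q_{2k+1}$ contain powers of opposite parity, so its coefficients lie in $\{-1,0,1\}$. The conditions on degrees, constant terms and end values are immediate.

At odd indices, (4.7) holds with the signs $b_k$ by definition. For $1\le k\le2n-2$,

$$\tilde Q_{2k}-\tilde Q_{2k-1}=a_kt^2\tilde Q_{2k+2}-b_{2k-1}t\,\tilde Q_{2k}=b_{2k}t\,\tilde Q_{2k+1}.$$

Finally, $\tilde Q_{4n-2}-\tilde Q_{4n-3}=-b_{4n-3}t=b_{4n-2}t\,\tilde Q_{4n-1}$. This gives the data for $2n$. QED.

**Theorem 4.2.** *Let $n\ge2$ be a power of two and $m=2n-1$. For every sufficiently small $\delta>0$, there are a matrix $C_\delta$ with $\|I-AC_\delta\|_\infty=\delta$, a neighborhood $\mathcal U$ of $C_\delta$, and a number*

$$R_0\ \ge\ \Big(1-\frac{3+4\ln m}{m}\Big)\,\delta$$

*with the following properties. For every $C_*\in\mathcal U$, ICUM is slow with bound $R_0$, and $R_0$ exceeds the spectral radius of $I-AC_*$.*

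**Proof.** Identify a polynomial of degree less than $n$ with its coefficient vector, constant term first. Put $u=e_1$ and $\kappa=m^{-4}$, and define

$$Kz=\frac{z(t)-z(0)}{t}+\kappa\,z(0)\,Q_1 .$$

Then $KQ_0=\kappa Q_1$, and $K(Q_k-Q_{k-1})=a_kQ_{k+1}$ by (4.7). Starting from $z^*=Q_0$, the recurrence (4.1) therefore gives

$$z_k^*=\pm\kappa\,Q_k,\qquad1\le k\le m. \tag{4.8}$$

In particular, $z_m^*=\mu z^*$ with $|\mu|=\kappa$.

For any $z_0$ and $k\ge1$, (4.1) applies $K$ to a polynomial without constant term, which lowers its degree. So $\deg z_k\le n-1-\lfloor k/2\rfloor$, and $z_m$ is a multiple of $Q_0$. Thus $\Psi$ is constant near $z^*$, and $z^*$ is attracting.

Let $S=\operatorname{diag}(1,\eta,\ldots,\eta)$ with $\eta=m/(m+1)$. By (4.8) and Lemma 4.2, the first entry of each $Sz_k^*$ is strictly the largest in modulus. The same is true on $SW$ if $\epsilon\le\kappa/2$ is small enough. There ICUM chooses $u_k=e_1$, and $S^Te_1=u$. So Lemma 4.1 applies, with $C_\delta=A^{-1}(I-\tau SKS^{-1})$ and $R_0=\tau(\kappa/2)^{1/m}$.

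The largest absolute row sum of $SKS^{-1}$ is that of the first row. Hence $\delta=\tau(\kappa+1/\eta)\le\tau(1+2/m)$, and

$$\frac{R_0}{\delta}\ge\exp\Big(-\frac{2+\ln(2m^4)}{m}\Big)\ge1-\frac{3+4\ln m}{m}.$$

Finally, write $Q_1=\sum_i q_it^i$. Every eigenvalue $\lambda$ of $K$ satisfies $\lambda^n=\kappa\sum_iq_i\lambda^{n-1-i}$. Since $n\kappa<1$, this implies $|\lambda|<1$, and then $|\lambda|^n\le n\kappa$. Now $m\ge3n/2$ and $4n^3\kappa<1$, so

$$(n\kappa)^m\le(n\kappa)^{3n/2}<(\kappa/2)^n.$$

Hence the spectral radius of $I-AC_\delta$ is less than $R_0$. After shrinking $\mathcal U$, the same is true for all $C_*\in\mathcal U$. QED.

The local R-factor of the chord method is at most the spectral radius of $I-AC_*$ (Ortega and Rheinboldt [1970, Section 10.1]). So, on the problems of Theorem 4.2, ICUM with period $2n-1$ is slower than no updating at all. With the same restart matrix and period $2n$, it has $R=0$ for small $\delta$, by the theorems of Lopes and Martínez.

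## 5 Numerical examples

The examples are small enough to be checked in exact arithmetic.

**Problem 1.** Let $F(x)=(I-E)x$ and $C=I$, where

$$E=\frac1{20}\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad r_0=\begin{pmatrix}2\\1\end{pmatrix}.$$

The matrix of this system is symmetric and positive definite, and $d=2$. ICUM selects the first column in its first two updates. Without restarts it gives

$$r_1=(3/5,\,1/4)^T,\qquad r_2=-r_0/280,\qquad r_3=-r_0/34000,\qquad r_4=0.$$

For $m=2$ and $m=3$, each cycle therefore repeats the previous one on a smaller scale. Table 1 shows the resulting factors.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $R$ | $(3+2\sqrt2)/20\approx0.291$ | $280^{-1/2}\approx0.060$ | $34000^{-1/3}\approx0.031$ | $0$ |

Table 1. R-factors of restarted ICUM for Problem 1.

**Problem 2.** Let $F$ be affine, let $C$ be constant with $E$ diagonal, and let $m=2$. If ICUM selects column $i$, then the $i$-th entry of $r_2=EP_0r_1$ vanishes. Entries that are already zero remain so. Thus ICUM terminates in at most $n$ cycles, whatever the value of $d$. This shows that Theorem 3.1 cannot hold for all rules, and that Theorem 4.1 cannot hold for all restart matrices.

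**Problem 3.** For $n=4$, Lemma 4.2 gives the polynomials

$$1,\quad1+t+t^3,\quad1+t^2,\quad1-t+t^2,\quad1,\quad1-t,\quad1,\quad1,$$

with signs $+,-,-,+,-,+$. The matrix used in Theorem 4.2 is

$$K=\begin{pmatrix}\kappa&1&0&0\\ \kappa&0&1&0\\0&0&0&1\\ \kappa&0&0&0\end{pmatrix}.$$

The recurrence (4.1) returns to the direction $e_1$ after seven steps. Only the first step reduces the maximum norm. An eighth step would give zero.

## 6 Final remarks

We have obtained the following answers about the restart period.

(a) For restart matrices that are continuous at the solution, the bound $2n$ of Lopes and Martínez can be replaced by $2d$. For no pair $(J(x_*),C_*)$ with $\|E\|<\alpha^{m-1}$ does a period $m<2d$ work for their whole class of methods. This is the exact sense in which the eigenvalue structure reduces the period.

(b) In every dimension, no rule for choosing $u_k$ under (2.1) makes a period below $2n$ sufficient for all restart matrices near the inverse Jacobian. The failure persists under perturbation of the restart matrix and of the starting point.

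(c) When $n$ is a power of two, the worst-case R-factor of ICUM for small restart error $\delta$ drops from at least $(1-O(\log n/n))\delta$ at $m=2n-1$ to zero at $m=2n$.

Two questions remain. Theorem 3.1 concerns randomized rules, and Theorem 4.1 concerns an open set of restart matrices. We do not know whether ICUM itself needs $m\ge2n$ for almost every restart matrix. We also do not know whether the bound of Theorem 4.2 holds in dimensions that are not powers of two.
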